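# A short proof of the coderivative criteria for stability relative to a product of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thinh, Qin and Yao characterized the Aubin property of a multifunction between Euclidean spaces relative to a product $\mathscr C\times\mathscr D$ of convex sets, and computed its exact modulus, by means of two relative limiting coderivatives. The part of the graph lying in $\mathscr C\times\mathscr D$ is assumed to be locally closed. We give a short, self-contained proof of their whole theorem. The main step is to minimize one explicit function over a compact piece of the graph. The minimizer either satisfies the Lipschitz estimate up to an arbitrarily small error or, by Taylor's formula, carries an exact relative proximal normal. No variational principle, sum rule or approximate normal is needed. In the same setting, we obtain their criterion for relative metric regularity without the additional assumption $\mathscr D\subset F(\mathscr C)$.

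**Mathematics Subject Classification.** 49J53, 49J52, 90C31.

**Keywords and phrases:** Aubin property relative to a set, coderivative relative to a set, metric regularity relative to a set, Mordukhovich criterion, proximal normal.

## 1. Introduction

The Mordukhovich criterion [6] says that a closed-graph multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has the Aubin property around $(\bar x,\bar y)\in\operatorname{gph}F$ exactly when
$$D^*F(\bar x,\bar y)(0)=\{0\},$$
and that the exact modulus is the norm of this coderivative. The proofs in [6] and [10, Theorem 9.40], and the simplified proof of Nam and Lafferriere [8], go through the Lipschitz continuity of $(x,y)\mapsto d(y,F(x))$. Since the Aubin property fails on the boundary of the domain, versions relative to a set have been developed. Meng, Li, Yao and Yang [5] characterized the property relative to a closed convex set by a projectional coderivative, using Ekeland's principle and the sum rule for limiting subgradients. Mordukhovich, Wu and Yang [7] treated reflexive Banach spaces with contingent coderivatives, using Ekeland's principle and a fuzzy sum rule. Criteria for a class of nonconvex sets were given by Shi and Chao [11].

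Qin, Thinh and Yao [9] built a coderivative from those proximal normals that point into the constraint set. Thinh, Qin and Yao [12, Theorem 4.4] extended the resulting criterion to constraints $\mathscr C\times\mathscr D$ on both variables. Their sufficiency proof minimizes
$$(p,q)\mapsto\kappa\|p-x\|+\|q-v\| \tag{1.1}$$
over a piece of the graph. This function may be nonsmooth at the minimizer, so a fuzzy sum rule is applied. The normal it produces need not point into the constraint set. Correcting its direction leaves only an $\epsilon$-normal, and a separate projection argument [12, Proposition 2.5 (v)] is needed to return to proximal normals.

In this paper, we prove [12, Theorem 4.4] without these steps. We keep the penalty (1.1) but smooth its second term:
$$(p,q)\mapsto\kappa\|p-x\|+\sqrt{\|q-v\|^2+\epsilon^2}. \tag{1.2}$$
Wherever $p\ne x$, this function is smooth, and the two components of its negative gradient point exactly towards $x\in\mathscr C$ and $v\in\mathscr D$. At a minimizer with $p\neq x$, the negative gradient is therefore already a proximal normal relative to the convex set $\mathscr C\times\mathscr D$. Its components have lengths $\kappa$ and less than $1$, which gives the sharp constant.

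The ingredients are not new. This smoothing of the norm is a standard device, for instance in the theory of viscosity solutions. Deriving Lipschitz estimates from proximal information by minimizing a penalized function is classical for scalar functions; see [2] and [1, Chapter 1]. Our contribution is the observation that (1.2) produces the required relative normal directly, in both variables at once.

Section 2 recalls the relative normal cones. Section 3 defines the two stability properties and compares their moduli. Section 4 proves the main theorem, Theorem 4.4, and then gives the criterion for metric regularity and an example. The proof of Theorem 4.4 uses only Proposition 2.2 and Lemmas 4.2 and 4.3. Section 5 concludes.

## 2. Preliminaries and an auxiliary result

All spaces, including products, are finite-dimensional and carry the Euclidean norm. We write $\mathbb B(z,r)$ for a closed ball and $\mathbb B$ for the closed unit ball. The distance from $z$ to $\Omega$ is $d(z,\Omega)$, and $\Pi(z,\Omega)$ is the set of points of $\Omega$ nearest to $z$. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$. A set is *locally closed* around a point if its intersection with some closed ball of positive radius centered there is closed.

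**Definition 2.1** ([12], Definition 2.3). Let $\Omega,\mathscr X\subset\mathbb R^s$ and $z\in\Omega\cap\mathscr X$.

(i) The *proximal normal cone relative to* $\mathscr X$ is
$$N^p_{\mathscr X}(z,\Omega):=\{w\mid z+tw\in\mathscr X\text{ and }z\in\Pi(z+tw,\Omega\cap\mathscr X)\text{ for all small }t>0\}.$$

(ii) The *limiting normal cone relative to* $\mathscr X$, denoted by $N_{\mathscr X}(z,\Omega)$, consists of all limits of sequences $w_k\in N^p_{\mathscr X}(z_k,\Omega)$ with $z_k\in\Omega\cap\mathscr X$ and $z_k\to z$.

Both sets contain $0$ and are invariant under multiplication by positive scalars. We need only one further fact, the usual proximal normal inequality (cf. [1, Chapter 1, Proposition 1.5]).

**Proposition 2.2.** *Let $z\in\Omega\cap\mathscr X$. Then $w\in N^p_{\mathscr X}(z,\Omega)$ if and only if $z+tw\in\mathscr X$ for all small $t>0$ and, for some $\sigma>0$,*
$$\langle w,z'-z\rangle\le\sigma\|z'-z\|^2\quad\text{for all }z'\in\Omega\cap\mathscr X\text{ near }z. \tag{2.1}$$

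*Proof.* Expanding $\|tw\|^2\le\|z'-z-tw\|^2$ shows that $z\in\Pi(z+tw,\Omega\cap\mathscr X)$ is equivalent to
$$\langle w,z'-z\rangle\le\tfrac1{2t}\|z'-z\|^2\quad\text{for all }z'\in\Omega\cap\mathscr X. \tag{2.2}$$
This implies (2.1). Conversely, let (2.1) hold for $\|z'-z\|\le\theta$, where $\theta>0$. For all other $z'$ we have $\langle w,z'-z\rangle\le\theta^{-1}\|w\|\|z'-z\|^2$. Hence (2.2) holds for all small $t>0$. □

## 3. Aubin property and metric regularity relative to a set

From now on, $F:\mathbb R^n\rightrightarrows\mathbb R^m$, $\mathscr C\subset\mathbb R^n$ and $\mathscr D\subset\mathbb R^m$. We put
$$F^{\mathscr D}(x):=F(x)\cap\mathscr D,\qquad G:=\operatorname{gph}F\cap(\mathscr C\times\mathscr D),$$
and fix $\bar z=(\bar x,\bar y)\in G$.

**Definition 3.1** (cf. [12], Definition 3.1). Let $\kappa>0$.

(i) We call $\kappa$ an *Aubin modulus* if, for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
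$$F^{\mathscr D}(u)\cap V\subset F^{\mathscr D}(x)+\kappa\|u-x\|\mathbb B\quad\text{for all }x,u\in\mathscr C\cap U. \tag{3.1}$$
The infimum of these moduli is denoted by $\operatorname{lip}^{\mathscr D}_{\mathscr C}F(\bar x,\bar y)$. When it is finite, $F$ has the *Aubin property relative to* $\mathscr C\times\mathscr D$ around $(\bar x,\bar y)$.

(ii) We call $\kappa$ a *regularity modulus* if, for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
$$d(x,F^{-1}(y)\cap\mathscr C)\le\kappa\,d(y,F^{\mathscr D}(x))\quad\text{for all }x\in\mathscr C\cap U,\ y\in\mathscr D\cap V. \tag{3.2}$$
The infimum of these moduli is denoted by $\operatorname{reg}^{\mathscr D}_{\mathscr C}F(\bar x,\bar y)$. When it is finite, $F$ is *metrically regular relative to* $\mathscr C\times\mathscr D$ around $(\bar x,\bar y)$.

The classical argument linking the two properties (see [10, Lemma 9.39 and Theorem 9.43] or [3]) carries over to this setting; for background on relative regularity, see [4]. We use the next result only in Theorem 4.6.

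**Proposition 3.2.** *The equality $\operatorname{reg}^{\mathscr D}_{\mathscr C}F(\bar x,\bar y)=\operatorname{lip}^{\mathscr C}_{\mathscr D}F^{-1}(\bar y,\bar x)$ holds in $[0,\infty]$.*

*Proof.* Put $S(y):=F^{-1}(y)\cap\mathscr C$. Assume (3.2), and let $y,v\in\mathscr D\cap V$ and $x\in S(v)\cap U$. Then $v\in F^{\mathscr D}(x)$, so $d(x,S(y))\le\kappa\|y-v\|$. Hence $x\in S(y)+\kappa'\|y-v\|\mathbb B$ for each $\kappa'>\kappa$, the case $y=v$ being trivial. Thus each $\kappa'>\kappa$ is an Aubin modulus of $F^{-1}$.

Conversely, let $\kappa$ be an Aubin modulus of $F^{-1}$, with neighborhoods $\mathbb B(\bar y,\rho)$ and $\mathbb B(\bar x,\rho)$. Put $s:=\kappa\rho/(1+2\kappa)<\rho$. Take $x\in\mathscr C\cap\mathbb B(\bar x,s)$, $y\in\mathscr D\cap\mathbb B(\bar y,s)$ and $v\in F^{\mathscr D}(x)$. If $\|v-\bar y\|\le\rho$, the Aubin inclusion applied to $x\in S(v)$ gives $d(x,S(y))\le\kappa\|y-v\|$. Otherwise, applying it to $\bar x\in S(\bar y)$ gives
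$$d(x,S(y))\le\|x-\bar x\|+\kappa\|y-\bar y\|\le(1+\kappa)s=\kappa(\rho-s)\le\kappa\|y-v\|.$$
Taking the infimum over $v$ yields (3.2). □

## 4. Limiting coderivatives relative to a set and the stability criteria

**Definition 4.1** ([12], Definition 4.1). Let $\mathscr X\subset\mathbb R^n\times\mathbb R^m$ contain $\bar z$. The $\mathscr X$-*coderivative* of $F$ at $(\bar x,\bar y)$ is given by
$$D^*_{\mathscr X}F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_{\mathscr X}(\bar z,\operatorname{gph}F)\}.$$
For $H=D^*_{\mathscr X}F(\bar x,\bar y)$, we set $\|H\|:=\sup\{\|x^*\|\mid x^*\in H(y^*),\ y^*\in\mathbb B\}$ and $\ker H:=\{y^*\mid0\in H(y^*)\}$.

The main theorem involves the two coderivatives $D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)$ and $D^*_{\mathscr C\times\mathbb R^m}F^{\mathscr D}(\bar x,\bar y)$. In both cases, the set $\Omega\cap\mathscr X$ of Definition 2.1 is $G$. Since $\mathscr C\times\mathscr D\subset\mathscr C\times\mathbb R^m$, the corresponding cones satisfy
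$$N:=N_{\mathscr C\times\mathscr D}(\bar z,\operatorname{gph}F)\ \subset\ \widetilde N:=N_{\mathscr C\times\mathbb R^m}(\bar z,\operatorname{gph}F^{\mathscr D}). \tag{4.1}$$
It is therefore enough to prove necessity for the larger cone and sufficiency for the smaller one. Necessity follows from the standard test of a normal against its own first component, as in [5, 7, 12].

**Lemma 4.2.** *If $\kappa$ is an Aubin modulus, then $\|x^*\|\le\kappa\|y^*\|$ for all $(x^*,y^*)\in\widetilde N$.*

*Proof.* Take $U$ and $V$ open in (3.1). Since the inequality passes to limits, it suffices to prove it for $(x^*,y^*)\in N^p_{\mathscr C\times\mathbb R^m}((a,b),\operatorname{gph}F^{\mathscr D})$ with $(a,b)\in G\cap(U\times V)$. For small $t>0$ we have $a+tx^*\in\mathscr C\cap U$. So (3.1) gives $b_t$ with $(a+tx^*,b_t)\in G$ and $\|b_t-b\|\le\kappa t\|x^*\|$. By (2.1),
$$t\|x^*\|\big(\|x^*\|-\kappa\|y^*\|\big)\le\langle x^*,tx^*\rangle+\langle y^*,b_t-b\rangle\le\sigma(1+\kappa^2)t^2\|x^*\|^2.$$
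Divide by $t$ and let $t\to0^+$. □

The next lemma is the main step.

**Lemma 4.3.** *Let $\mathscr C$ and $\mathscr D$ be convex, let $G$ be locally closed around $\bar z$, and let $\kappa>0$. Suppose that, for every $z\in G$ near $\bar z$,*
$$\|x^*\|\le\kappa\|y^*\|\quad\text{for all }(x^*,y^*)\in N^p_{\mathscr C\times\mathscr D}(z,\operatorname{gph}F). \tag{4.2}$$
*Then $\kappa$ is an Aubin modulus.*

*Proof.* Choose $r>0$ so small that
$$K:=G\cap\big(\mathbb B(\bar x,4r)\times\mathbb B(\bar y,4\kappa r)\big)$$
is compact and (4.2) holds at every $z\in K$. We verify (3.1) with $U=\mathbb B(\bar x,r)$ and $V=\mathbb B(\bar y,\kappa r)$. Fix $x,u\in\mathscr C\cap U$ and $v\in F^{\mathscr D}(u)\cap V$. For $0<\epsilon<\kappa r$, let $z=(a,b)$ minimize
$$\varphi(p,q):=\kappa\|p-x\|+\sqrt{\|q-v\|^2+\epsilon^2}$$
over $K$. Since $(u,v)\in K$,
$$\kappa\|a-x\|+\|b-v\|\le\varphi(a,b)\le\varphi(u,v)=\kappa\|u-x\|+\epsilon<3\kappa r. \tag{4.3}$$
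Hence $\|a-\bar x\|<4r$ and $\|b-\bar y\|<4\kappa r$, so $z$ is a local minimizer of $\varphi$ on $G$.

Suppose that $a\ne x$. Then $\varphi$ is of class $C^2$ near $z$, and
$$(x^*,y^*):=-\nabla\varphi(z)=\left(\kappa\frac{x-a}{\|x-a\|},\ \frac{v-b}{\sqrt{\|v-b\|^2+\epsilon^2}}\right).$$
By Taylor's formula, there is $\sigma>0$ such that, for all $z'\in G$ near $z$,
$$0\le\varphi(z')-\varphi(z)\le-\langle(x^*,y^*),z'-z\rangle+\sigma\|z'-z\|^2.$$
Moreover, for small $t>0$, convexity gives
$$a+tx^*\in[a,x]\subset\mathscr C\quad\text{and}\quad b+ty^*\in[b,v]\subset\mathscr D.$$
By Proposition 2.2, $(x^*,y^*)\in N^p_{\mathscr C\times\mathscr D}(z,\operatorname{gph}F)$. But $\|x^*\|=\kappa$ and $\|y^*\|<1$, contrary to (4.2).

Thus $a=x$. So $b$ belongs to the compact set $K_x:=\{q\mid(x,q)\in K\}\subset F^{\mathscr D}(x)$, and (4.3) gives $d(v,K_x)\le\kappa\|u-x\|+\epsilon$. This distance is attained and does not depend on $\epsilon$. Letting $\epsilon\to0^+$ proves (3.1). □

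We can now prove the criterion of [12, Theorem 4.4].

**Theorem 4.4.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$, let $\mathscr C\subset\mathbb R^n$ and $\mathscr D\subset\mathbb R^m$ be convex, and let $G=\operatorname{gph}F\cap(\mathscr C\times\mathscr D)$ be locally closed around $(\bar x,\bar y)\in G$. The following are equivalent:*

(i) *$F$ has the Aubin property relative to $\mathscr C\times\mathscr D$ around $(\bar x,\bar y)$.*

(ii) *There is $\kappa\in[0,\infty)$ such that*
$$\|x^*\|\le\kappa\|y^*\|\quad\text{whenever }x^*\in D^*_{\mathscr C\times\mathbb R^m}F^{\mathscr D}(\bar x,\bar y)(y^*). \tag{4.4}$$

(iii) $D^*_{\mathscr C\times\mathbb R^m}F^{\mathscr D}(\bar x,\bar y)(0)=\{0\}$.

(iv) $D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)(0)=\{0\}$.

*Moreover, the equalities*
$$\operatorname{lip}^{\mathscr D}_{\mathscr C}F(\bar x,\bar y)=\|D^*_{\mathscr C\times\mathbb R^m}F^{\mathscr D}(\bar x,\bar y)\|=\|D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)\| \tag{4.5}$$
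*hold in $[0,\infty]$, and (4.4) holds for every real $\kappa\ge\operatorname{lip}^{\mathscr D}_{\mathscr C}F(\bar x,\bar y)$.*

*Proof.* Put $\ell:=\operatorname{lip}^{\mathscr D}_{\mathscr C}F(\bar x,\bar y)$. If $\ell<\infty$, taking the infimum over the moduli in Lemma 4.2 gives (4.4) for every real $\kappa\ge\ell$. Thus (i) ⇒ (ii). Setting $y^*=0$ gives (ii) ⇒ (iii), and (4.1) gives (iii) ⇒ (iv). These facts also show that
$$\|D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)\|\le\|D^*_{\mathscr C\times\mathbb R^m}F^{\mathscr D}(\bar x,\bar y)\|\le\ell. \tag{4.6}$$
If $\ell=0$, nothing remains to be proved.

Let $0<\ell\le\infty$, and choose $\kappa_k\in(0,\ell)$ increasing to $\ell$. No $\kappa_k$ is an Aubin modulus. By Lemma 4.3, there are $z_k\in G\cap\mathbb B(\bar z,1/k)$ and $(x_k^*,y_k^*)\in N^p_{\mathscr C\times\mathscr D}(z_k,\operatorname{gph}F)$ with $\|x_k^*\|>\kappa_k\|y_k^*\|$. After scaling, $\|x_k^*\|=1$ and $\|y_k^*\|<1/\kappa_k$. A subsequence therefore converges to some
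$$(x^*,y^*)\in N\quad\text{with}\quad\|x^*\|=1,\quad\|y^*\|\le1/\ell.$$
If $\ell=\infty$, then $y^*=0$ and (iv) fails. This proves (iv) ⇒ (i). Whether or not $\ell$ is finite, the vectors $\kappa_k(x^*,y^*)\in N$ have their second component in $\mathbb B$. Hence $\|D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)\|\ge\kappa_k$ for all $k$, which together with (4.6) gives (4.5). □

**Remark 4.5.** (i) In [12], assertion (ii) reads "(4.4) holds for all $\kappa\ge\ell$". There $\ell$ must be understood to be finite, since the assertion is otherwise vacuous. Theorem 4.4 includes this form. The local closedness of $\mathscr C$ and $\mathscr D$ assumed in [12] has not been used.

(ii) The argument printed in [12] for (iii) ⇔ (iv) establishes the inclusion (4.1), which yields only (iii) ⇒ (iv). Also, the lower bound for $\|D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)\|$ is obtained there by inferring the failure of (iv) from the failure of one particular modulus. That inference is not valid, as $F(x)=\{2x\}$ with $\mathscr C=\mathscr D=\mathbb R$ and $\kappa=1$ shows. Both (iv) ⇒ (iii) and the lower bound are nevertheless true. They follow above because Lemma 4.3 works directly with normals relative to $\mathscr C\times\mathscr D$.

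The criterion for metric regularity follows by exchanging the variables.

**Theorem 4.6.** *Under the assumptions of Theorem 4.4, the following are equivalent:*

(i) *$F$ is metrically regular relative to $\mathscr C\times\mathscr D$ around $(\bar x,\bar y)$.*

(ii) *$F^{-1}$ has the Aubin property relative to $\mathscr D\times\mathscr C$ around $(\bar y,\bar x)$.*

(iii) $D^*_{\mathscr D\times\mathscr C}F^{-1}(\bar y,\bar x)(0)=\{0\}$.

(iv) $\ker D^*_{\mathscr C\times\mathscr D}F(\bar x,\bar y)=\{0\}$.

*Moreover, $\operatorname{reg}^{\mathscr D}_{\mathscr C}F(\bar x,\bar y)=\|D^*_{\mathscr D\times\mathscr C}F^{-1}(\bar y,\bar x)\|$.*

*Proof.* Proposition 3.2 and Theorem 4.4, the latter applied to $F^{-1}$, give (i) ⇔ (ii) ⇔ (iii) and the formula. The linear isometry $(x,y)\mapsto(y,x)$ maps $\operatorname{gph}F$ onto $\operatorname{gph}F^{-1}$ and $\mathscr C\times\mathscr D$ onto $\mathscr D\times\mathscr C$. It therefore maps $N$ onto $N_{\mathscr D\times\mathscr C}((\bar y,\bar x),\operatorname{gph}F^{-1})$. Thus (iii) and (iv) both say that $(0,y^*)\in N$ only for $y^*=0$. □

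**Remark 4.7.** In [12, Theorem 4.6], the implication (ii) ⇒ (i) and the formula for the modulus are stated under the extra assumption $\mathscr D\subset F(\mathscr C)$. Theorem 4.6 shows that it can be omitted.

In the following example, this assumption fails and the inclusion (4.1) is strict.

**Example 4.8.** Let $F(x)=\{2x\}$ on $\mathbb R$, $\mathscr C=[0,1]$, $\mathscr D=[0,\infty)$ and $\bar z=(0,0)$. Then $G=\{(s,2s)\mid0\le s\le1\}$. At the points with $0<s<1$, both relative proximal cones equal $\mathbb R(2,-1)$. At the origin, (2.1) amounts to $x^*+2y^*\le0$. Pointing into $\mathscr C\times\mathbb R$ adds the condition $x^*\ge0$, and pointing into $\mathscr C\times\mathscr D$ adds $y^*\ge0$ as well. Consequently,
$$N=\mathbb R(2,-1),\qquad\widetilde N=N\cup\{(x^*,y^*)\mid0\le x^*\le-2y^*\}.$$
The two coderivatives differ, but both have norm $2$, in agreement with (4.5). Although $\mathscr D\not\subset F(\mathscr C)=[0,2]$, Theorem 4.6 applies and gives $\operatorname{reg}^{\mathscr D}_{\mathscr C}F(0,0)=1/2$.

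## 5. Conclusion

For convex constraint sets in Euclidean spaces and a locally closed restricted graph, the coderivative criteria and modulus formulas of [12, Theorems 4.4 and 4.6] follow from the definitions, compactness and Taylor's formula. With $\mathscr C=\mathbb R^n$ and $\mathscr D=\mathbb R^m$, the same argument proves the classical Mordukhovich criterion, with limiting normals defined as limits of proximal normals. Convexity enters only to keep the segments $[a,x]$ and $[b,v]$ inside the constraint sets, and finite dimensionality only to provide a minimizer, a nearest point and a convergent subsequence. The infinite-dimensional results of [7] and the nonconvex results of [11] are not covered by this proof.
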